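# On the Limits of Optimal Sequential Prediction Beyond the Squared Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel showed that, under the squared loss and mild moment conditions, the Bayes scheme for predicting a process observed in independent martingale difference noise is Cesaro optimal. This paper determines how far that result extends to the $p$'th power loss, $1<p<\infty$. For signals in $[-1,1]$ and i.i.d. Gaussian noise, we find the exact worst-case order of the almost sure average regret against an arbitrary competing scheme. The regret is $O(1/n)$ for $p=2$. Its order is $(\log\log n/n)^{p/(2p-2)}$ for $p=4,6,\ldots$, and $(\log\log n/\log n)^p$ for every other $p$. The lower bounds hold for all schemes, including those that know the law of the signal.

For unbounded signals and i.i.d. noise, under moment conditions of Nobel's type, Cesaro optimal schemes exist for all signals if and only if $p$ is an even integer or the characteristic function of the noise vanishes on no interval. In the remaining case, an integral test gives the exact tail condition for ergodic signals. For martingale difference noise, a single bounded example has no Cesaro optimal scheme for any $p\neq2$. Finally, without noise, the theorem of Skouras and Dawid that bounded conditional variances make the Bayes scheme efficient holds exactly for $p\le2$.

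**Key words and phrases:** Sequential prediction, additive noise, Cesaro optimality, efficiency, $p$'th power loss, lower bounds.

## 1 Introduction

This paper concerns the prediction of a process that is seen only through noise. A real-valued signal $\mathbf X=X_1,X_2,\ldots$ and a noise process $\mathbf N$, independent of $\mathbf X$, produce observations $Y_t=X_t+N_t$. A prediction scheme $F$ is a measurable rule that assigns to $Y^{t-1}=Y_1,\ldots,Y_{t-1}$ a forecast $F_t$ of $X_t$. Fix $p>1$, write $\ell(x)=|x|^p$, and let
$$L_n(F)=\frac1n\sum_{t=1}^n\ell(X_t-F_t).$$
Schemes may depend on the laws of $\mathbf X$ and $\mathbf N$. The principal example is the Bayes scheme
$$B_t=\arg\min_a E[\ell(X_t-a)\mid Y^{t-1}].$$

**Definition:** A scheme $G$ is *Cesaro optimal* if, for every scheme $F$, $\limsup_n[L_n(G)-L_n(F)]\le0$ with probability one (wp1). It is *efficient* if, for every $F$, $\sup_n n[L_n(G)-L_n(F)]<\infty$ wp1.

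Put $\psi(u)=u\log^2(1+u)$. Nobel [11] considered signals satisfying two conditions:

(A1) $\sup_tE\psi(|X_t|^p)<\infty$.

(A2) $\limsup_n n^{-1}\sum_{t\le n}\phi(|X_t|^p)<\infty$ wp1, for some $\phi\ge0$ with $\phi(u)/u\nearrow\infty$.

Without noise, he proved that $B$ is then Cesaro optimal for every $p$. With noise, he proved the same for $p=2$, provided that $\mathbf N$ is a martingale difference sequence with $\sup_tE\psi(N_t^2)<\infty$ [11, Proposition 1]. He also recorded that the efficiency theorem of Skouras and Dawid [13] was open for $p\ne2$ [11, Section 5.2].

The Bayes scheme always minimizes the expected loss. Its almost sure behavior is harder to control under noise, because the losses are never observed and their centered values need not be martingale differences. Weissman and Merhav [18] obtained almost sure optimality for ergodic binary signals under a conditional mixing condition. Van Handel [16] treated general ergodic systems and dominated losses under conditional ergodicity assumptions. Both papers give examples of partial information for which no optimal scheme exists. To our knowledge, neither sharp rates nor a characterization of the admissible exponents and noise laws was known for the additive model.

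Several of our tools come from other work. Unbiased estimates of unobserved losses were used in [17]. Nonvanishing of the characteristic function of the noise is a familiar condition in deconvolution [6] and filter stability [15]. Polynomial approximation, Hermite estimates and moment matching were developed for estimating $L_p$ norms in Gaussian noise [10, 2, 3]. Even integers play a special role there, as they do in the theory of $L_p$ isometries [12].

### 1.1 Overview

Section 2 collects preliminary facts. Section 3 contains the matching upper and lower bounds for Gaussian noise. Section 4 characterizes the existence of Cesaro optimal schemes under general i.i.d. noise, and Section 5 gives the counterexample for martingale difference noise. Efficiency without noise is treated in Section 6. Two proofs are deferred to Section 7.

## 2 Preliminary Results

Below, $c$ and $C$ denote positive constants that may change from line to line. We use two martingale laws, in which the variables are adapted to a filtration $(\mathcal F_t)$. The first is due to Algoet [1]. For the second see [7, Theorems 2.17 and 2.18]; by localization, it needs only conditional integrability.

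**Lemma A** *If $\sup_tE\psi(|Z_t|)<\infty$, then $n^{-1}\sum_{t\le n}(Z_t-E[Z_t\mid\mathcal F_{t-1}])\to0$ wp1.*

**Lemma B** *Let $\xi_t$ be martingale differences with finite conditional variances $v_t$. Then $\sum_t\xi_t$ converges almost surely on $\{\sum_tv_t<\infty\}$. If $u_t>0$ is predictable and nondecreasing, then $\sum_{t\le n}\xi_t=o(u_n)$ almost surely on $\{u_n\to\infty,\ \sum_tv_t/u_t^2<\infty\}$.*

Let $e_t\ge0$ be predictable and take $u_t=1+e_1+\cdots+e_t$, so that $\sum_te_t/u_t^2\le1$. Lemma B then gives
$$\sum_{t\le n}\xi_t=o\Big(\sum_{t\le n}e_t\Big)+O(1)\tag{1}$$
almost surely on the event that $v_t\le Ke_t$ for all $t$ and some finite $K$.

For a distribution $\mu$ with finite $p$'th moment, let $r_\mu(a)=\int\ell(x-a)\,d\mu(x)$. Its unique minimizer $b(\mu)$, the *center* of $\mu$, has the sign of $\int\ell'\,d\mu$. Define
$$e_\mu(a)=r_\mu(a)-\min r_\mu,\qquad \Delta(\mu,\mu')=\min_a\,[e_\mu(a)+e_{\mu'}(a)].$$
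Thus $\Delta(\mu,\mu')>0$ exactly when the two centers differ. Densities are identified with their distributions. We will use the fact that if convex functions converge pointwise to some $r_\mu$, then their infima converge to $\min r_\mu$.

**Lemma 1** *Let $X\sim\mu$, $b=b(\mu)$, and $D=\ell(X-a)-\ell(X-b)$.*

*(a) If $p\ge2$, then $e_\mu(a)\ge c|a-b|^p$.*

*(b) If $X$ and $a$ lie in $[-1,1]$, then $ED^2\le Ce_\mu(a)$.*

*(c) If $p\le2$ and $\mathrm{Var}(X)\le K$, then $\mathrm{Var}(D)\le Ce_\mu(a)$.*

*The constants depend only on $p$ and, in (c), on $K$.*

**Proof:** Put $Z=X-b$, $d=a-b$ and $R=|Z|+|d|$, and assume $d\ne0$. The ratio
$$\frac{\ell(z-d)-\ell(z)+d\ell'(z)}{d^2(|z|+|d|)^{p-2}}$$
is a positive continuous function of $z/d$, with limit $p(p-1)/2$ at infinity. It is therefore bounded away from zero. The identity $E\ell'(Z)=0$ and the mean value theorem now give
$$e_\mu(a)\ge cd^2ER^{p-2},\qquad |D|\le p|d|R^{p-1}.$$
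Part (a) follows from $R\ge|d|$, and part (b) from $R\le4$.

In (c), $|EZ|\le\|Z\|_p\le\|X-EX\|_p\le\sqrt K$, so $EZ^2\le2K$. Jensen's inequality yields $e_\mu(a)\ge c\min(d^2,|d|^p)$. If $|d|\le1$, then $ED^2\le Cd^2$. If $|d|>1$, we use that $D$ is a Lipschitz function of $Z$ with constant $2p|d|^{p-1}$, so that $\mathrm{Var}(D)\le C|d|^{2p-2}\le C|d|^p$. ∎

**Lemma 2** *Suppose there are schemes $F^+,F^-$ and constants $\alpha<\beta$ and $K$ with the following properties. With probability one, at least one of $L_n(F^+)$, $L_n(F^-)$ converges to $\alpha$. For every scheme $G$ and every $t$,*
$$E[\ell(X_t-G_t)I\{|X_t|\le K\}]\ge\beta.$$
*Then no scheme is Cesaro optimal.*

**Proof:** An optimal $G$ would satisfy $\limsup_nL_n(G)\le\alpha$ wp1. Let $G'$ be $G$ clipped to $[-K,K]$. The time averages of $\ell(X_t-G'_t)I\{|X_t|\le K\}$ are uniformly bounded, are at most $L_n(G)$, and have mean at least $\beta$. This contradicts Fatou's lemma. ∎

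The next lemma drives the lower bounds for exponents that are not even integers.

**Lemma 3** *Suppose that $p$ is not an even integer. Let $J\subset(0,\infty)$ be a nonempty open interval, and let $w\ge0$ be nondecreasing with $\int_1^\infty w(x)x^{-2}dx<\infty$. There are probability densities $f^+,f^-$ such that*

*(a) $\int|x|^je^{w(|x|)}f^\pm(x)\,dx<\infty$ for every $j\ge0$;*

*(b) their Fourier transforms agree outside $J\cup(-J)$;*

*(c) $b(f^-)<0<b(f^+)$.*

**Proof:** Let $\mathcal S$ be the space of Schwartz functions whose Fourier transforms have compact support in $J\cup(-J)$. Suppose that $\int\ell'g=0$ for all $g\in\mathcal S$. Then the Fourier transform of the tempered distribution $\ell'$ vanishes on $J\cup(-J)$. By homogeneity it vanishes on every dilate of this set, so it is supported at the origin. Hence $\ell'(x)=p|x|^{p-1}\mathrm{sgn}(x)$ is a polynomial, which forces $p$ to be even.

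Thus $\int\ell'g\neq0$ for some $g\in\mathcal S$. As $\mathcal S$ is closed under conjugation and reflection, we may take $g$ real and odd, with $\int\ell'g>0$.

To improve the decay of $g$ we use a product of the kind introduced by Ingham [8]. The integers $n_j=\lceil w(2^{j+1})\rceil$ satisfy $\sum_jn_j2^{-j}<\infty$. Set
$$k_i(x)=\prod_{j\ge i}\left(\frac{\sin(3\cdot2^{-j}x)}{3\cdot2^{-j}x}\right)^{n_j}.$$
This is the characteristic function of a symmetric variable bounded by $3\sum_{j\ge i}n_j2^{-j}$, a bound that tends to zero. In particular $k_i\to1$ boundedly. If $2^j\le|x|<2^{j+1}$ with $j\ge i$, then $|k_i(x)|\le3^{-n_j}\le e^{-w(|x|)}$.

For large $i$, the odd function $\tilde g=gk_i/\|gk_i\|_1$ therefore has Fourier transform supported in $J\cup(-J)$, and $\int\ell'\tilde g>0$. The densities $f^\pm=|\tilde g|\pm\tilde g$ satisfy (a) and (b). They satisfy (c) because $\int\ell'f^\pm=\pm\int\ell'\tilde g$. ∎

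Our positive results for noisy observations rest on a decomposition into martingales for two different filtrations. Suppose that $\mathbf N$ is i.i.d. Let $\mathcal Y_t=\sigma(Y^t)$, $\mathcal G_t=\sigma(\mathbf X,N^t)$, and $Th(x)=Eh(x+N_1)$. Given a scheme $F$, put
$$D_t(x)=\ell(x-F_t)-\ell(x-B_t),\qquad e_t=E[D_t(X_t)\mid\mathcal Y_{t-1}]\ge0.$$
Let $h_t(\cdot)$ be a function chosen measurably from $Y^{t-1}$, and define
$$\xi_t=h_t(Y_t)-E[h_t(Y_t)\mid\mathcal Y_{t-1}],\qquad \xi'_t=h_t(Y_t)-Th_t(X_t),\qquad \eta_t=(D_t-Th_t)(X_t).$$
All these variables will be integrable in our applications. Since $E[h_t(Y_t)\mid\mathcal G_{t-1}]=Th_t(X_t)$, the sequences $\xi_t$ and $\xi'_t$ are martingale differences for $(\mathcal Y_t)$ and $(\mathcal G_t)$ respectively, and
$$D_t(X_t)=e_t+\xi_t-\xi'_t+\eta_t-E[\eta_t\mid\mathcal Y_{t-1}].\tag{2}$$
If $|X_t|\le1$, both conditional variances are at most $\sup_{|x|\le1}T(h_t^2)(x)$.

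## 3 Exact Rates under Gaussian Noise

In this section the noise is i.i.d. with law $\nu=N(0,\sigma^2)$, $\sigma>0$, and constants depend only on $p$ and $\sigma$. For $p\ne2$ and large $n$ define
$$\rho_n=\begin{cases}\left(\dfrac{\log\log n}{n}\right)^{p/(2p-2)}&\text{if }p=4,6,8,\ldots,\\[3mm]\left(\dfrac{\log\log n}{\log n}\right)^{p}&\text{if $p$ is not an even integer.}\end{cases}$$

**Theorem 1 (Upper bound)** *Let $\mathbf X$ be any process with values in $[-1,1]$. If $p=2$, then $B$ is efficient. If $p\ne2$, then for every scheme $F$,*
$$\limsup_{n\to\infty}\frac{L_n(B)-L_n(F)}{\rho_n}\le C\quad wp1.$$

**Proof:** Clipping $F$ to $[-1,1]$ can only reduce its loss, so assume $|F_t|\le1$. Note that $|B_t|\le1$ as well, and put $d_t=F_t-B_t$. We must bound $\sum_{t\le n}D_t(X_t)$ from below.

For a real polynomial $Q$, let $Q^\circ(y)=EQ(y+iN')$, where $N'$ is an independent copy of $N_1$. Then $Q^\circ$ is real. Moreover $TQ^\circ=Q$, because $N_1+iN'$ is rotation invariant.

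*Case $p=2$.* Take $h_t=D_t$. Then $\eta_t=0$, and both conditional variances are at most $Cd_t^2=Ce_t$. By (1) and (2), the sums $\sum_{t\le n}D_t(X_t)$ are bounded below wp1.

*Case $p=4,6,\ldots$* Here $D_t$ is a polynomial of degree less than $p$, with coefficients bounded by $C|d_t|$. Take $h_t(y)=D_t^\circ(y)I\{|y|\le1+\log t\}$. The Gaussian tail bound gives $|\eta_t|\le Ct^{-2}$. The variables $\xi_t,\xi'_t$ are bounded by $C(2+\log t)^p$ and have conditional variances at most $Cd_t^2$.

Let $n=2^k$ and $\lambda=(n^{-1}\log k)^{(p-2)/(2p-2)}$. For large $k$ we have $\lambda|\xi_t|\le1$ and $\lambda|\xi_t'|\le1$ for all $t\le n$. As $e^x\le1+x+x^2$ on $[-1,1]$, the process
$$\exp\Big\{-\lambda\sum_{t\le m}\xi_t-C\lambda^2\sum_{t\le m}d_t^2\Big\},\qquad m\le n,$$
is a supermartingale. It exceeds $k^2$ at some time with probability at most $k^{-2}$. The same holds with $-\xi'_t$ in place of $\xi_t$.

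By the Borel–Cantelli lemma, (2), and Lemma 1(a), the following holds wp1 for all large $k$ and all $m\le n$:
$$\sum_{t\le m}D_t(X_t)\ \ge\ \sum_{t\le m}\big(c|d_t|^p-C\lambda d_t^2\big)-\frac{4\log k}{\lambda}-C\ \ge\ -Cn\lambda^{p/(p-2)}-\frac{4\log k}{\lambda}-C.$$
Both $n\lambda^{p/(p-2)}$ and $\lambda^{-1}\log k$ equal $n(n^{-1}\log k)^{p/(2p-2)}$. This is at most $Cm\rho_m$ when $n/2<m\le n$.

*Remaining exponents.* By Jackson's theorem [5], there are polynomials $P_m$ of degree at most $m$ with
$$\sup_{|x|\le2}|\ell(x)-P_m(x)|\le Cm^{-p}.\tag{3}$$
Choose positive integers $m=m_t\sim\log t/(2\log\log t)$. Set $Q_t(x)=P_m(x-F_t)-P_m(x-B_t)$ and $h_t=Q_t^\circ$. Then $|\eta_t|\le Cm_t^{-p}$.

Since $|Q_t|\le C$ on $[-1,1]$, Bernstein's growth bound for polynomials [5] gives $|Q_t|\le C(1+\sqrt2)^m$ on the complex unit circle. The coefficients of $Q_t$ obey the same bound. Thus for $|x|\le1$,
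$$T(h_t^2)(x)\le E|Q_t(x+N_1+iN')|^2\le C^mE(1+|N_1|+|N'|)^{2m}\le(Cm)^m=t^{1/2+o(1)},$$
where $Q_t$ is held fixed in the expectation. By Lemma B with $u_t=t^{0.9}$, the partial sums of $\xi_t$ and $\xi_t'$ are $o(n^{0.9})$. Since $e_t\ge0$ and $\sum_{t\le n}m_t^{-p}\le Cn\rho_n$, the result follows from (2). ∎

No scheme improves on these rates by more than a constant factor.

**Theorem 2 (Lower bound)** *Let $p\ne2$. There is a process $\mathbf X$ with values in $[-1,1]$ such that, for every scheme $G$, some scheme $F$ satisfies*
$$\limsup_{n\to\infty}\frac{L_n(G)-L_n(F)}{\rho_n}\ge c\quad wp1.$$
*In particular, no scheme is efficient for this signal.*

The signal is built from pairs of distributions that call for different predictions but are hard to tell apart through the noise. They are constructed in Section 7.1.

**Lemma 4** *Let $p\ne2$. There are constants $c_0,C_0>0$ and, for all large $n$, distributions $\mu_n^+,\mu_n^-$ on $[-1,1]$ such that*

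*(a) $\Delta(\mu_n^+,\mu_n^-)\ge c_0\rho_n$;*

*(b) $e_{\mu_n^\pm}(b(\mu_n^\mp))\le C_0\rho_n$;*

*(c) if $j\le n$ and $P^\pm=(\mu_n^\pm*\nu)^{\otimes j}$, then $P^+(\Omega)+P^-(\Omega^c)\ge\frac12(\log n)^{-1/2}$ for every Borel set $\Omega\subset\mathbb R^j$.*

**Proof of Theorem 2:** Let $A\ge2$ be a large integer. Put $n_k=A^k$ for $k\ge1$, and $n_0=0$. The block $I_k=(n_{k-1},n_k]$ contains at least $n_k/2$ integers. Write $R_k=n_k\rho_{n_k}$.

We have $R_{k+1}/R_k\to A^\gamma$, where $\gamma=(p-2)/(2p-2)$ for even $p$ and $\gamma=1$ otherwise. Hence $R_k^{-1}\sum_{j<k}R_j\to(A^\gamma-1)^{-1}$. Choose $A$ so that Lemma 4 applies for all $n\ge A$ and, for all large $k$,
$$2C_0\sum_{j<k}R_j\le c_0R_k/16.\tag{4}$$
Let $\theta_1,\theta_2,\ldots$ be independent fair signs. Given these signs, let the $X_t$ be independent, with law $\mu(t)=\mu_{n_k}^{\theta_k}$ for $t\in I_k$.

For a scheme $H$ with values in $[-1,1]$, put $S_n(H)=\sum_{t\le n}e_{\mu(t)}(H_t)$. Apply Lemma 1(b) and (1) in the filtration generated by $(X^t,N^t)$ together with all the signs. This gives
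$$\sum_{t\le n}\big[\ell(X_t-H_t)-\ell(X_t-b(\mu(t)))\big]=(1+o(1))S_n(H)+O(1)\quad\text{wp1}.$$
Any two schemes with values in $[-1,1]$ therefore satisfy
$$n[L_n(G)-L_n(F)]\ge\tfrac12S_n(G)-2S_n(F)-O(1)\quad\text{wp1}.\tag{5}$$

Now fix $G$. After clipping, we may assume that it has values in $[-1,1]$. For $s=\pm$, define
$$\Omega_k^s=\Big\{\sum_{t\in I_k}e_{\mu_{n_k}^s}(G_t)\ge c_0R_k/4\Big\}.$$
These two events depend only on $Y^{n_k}$. By Lemma 4(a), every sequence of observations lies in at least one of them.

Let $\mathcal H_k$ be generated by the signs, signal and noise of the first $k$ blocks, and put
$$q_k^s=P(\Omega_k^s\cap\{\theta_k=s\}\mid\mathcal H_{k-1}).$$
The blocks are independent, so $q_k^s$ is a measurable function of $Y^{n_{k-1}}$. Lemma 4(c) gives $q_k^++q_k^-\ge\frac14(k\log A)^{-1/2}$.

Let $s_k$ be the sign with the larger $q_k^s$, taking $+$ in case of a tie. Define $F_t=b(\mu_{n_k}^{s_k})$ for $t\in I_k$. This is a prediction scheme, because $s_k$ depends only on $Y^{n_{k-1}}$.

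Since $\sum_kq_k^{s_k}=\infty$, Lévy's conditional Borel–Cantelli lemma shows that wp1 the event $\Omega_k^{s_k}\cap\{\theta_k=s_k\}$ occurs for infinitely many $k$. For each such $k$, the scheme $F$ predicts the true center throughout $I_k$, and so
$$S_{n_k}(G)\ge c_0R_k/4,\qquad S_{n_k}(F)\le C_0\sum_{j<k}R_j,$$
the second bound by Lemma 4(b). Relations (4) and (5) give the theorem with $c=c_0/16$. ∎

**Remark:** Without noise, the cumulative regret of $B$ on a bounded signal is bounded for every $p$ (Theorem 6). Gaussian noise of any positive variance raises the worst case to order $n^{1/3}(\log\log n)^{2/3}$ for $p=4$, and to order $n(\log\log n/\log n)^3$ for $p=3$. The signal in Theorem 2 is non-stationary, and we make no claim about the best rate for stationary signals.

## 4 Existence of Cesaro Optimal Schemes under I.I.D. Noise

We now allow unbounded signals. Throughout this section $\mathbf N$ is i.i.d., with law $\nu$ and characteristic function $\hat\nu$, and $E\psi(|N_1|^p)<\infty$. Intervals are understood to have positive length.

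**Theorem 3 (Existence)** *The following are equivalent.*

*(i) The Bayes scheme is Cesaro optimal for every signal satisfying (A1) and (A2).*

*(ii) Every stationary ergodic signal with finite moments of all orders has a Cesaro optimal scheme.*

*(iii) Either $p$ is an even integer, or $\hat\nu$ vanishes on no interval.*

When (iii) fails, optimality can be restored by a tail condition, but that condition must be nearly exponential.

**Theorem 4 (Tail threshold)** *Suppose that $p$ is not an even integer and that $\hat\nu$ vanishes on an interval. Let $w:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing.*

*(a) If $\int_1^\infty w(x)x^{-2}dx=\infty$, then $B$ is Cesaro optimal for every stationary ergodic signal satisfying (A1) and $Ee^{w(|X_1|)}<\infty$.*

*(b) If the integral is finite, there is a stationary ergodic signal, with all moments finite and $Ee^{w(|X_1|)}<\infty$, for which no scheme is Cesaro optimal.*

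**Proof of Theorems 3 and 4:** The implication (iii)⇒(i) and Theorem 4(a) are proved in Section 7.2. The ergodic theorem gives (i)⇒(ii). Theorem 4(b) with $w=0$ gives (ii)⇒(iii). It remains to prove Theorem 4(b).

By conjugate symmetry, $\hat\nu$ vanishes on $J\cup(-J)$ for some open interval $J\subset(0,\infty)$. The densities of Lemma 3 then satisfy $f^+*\nu=f^-*\nu$. We use them to hide a periodic phase, as in the example of Weissman and Merhav with no observations (see [16, Example 1.2]).

Let $\theta$ be a fair sign. Given $\theta$, let the $X_t$ be independent with densities $f^{\theta(-1)^t}$. This process is a factor of the product of a two-point rotation and an i.i.d. sequence, so it is stationary and ergodic. It has the required moments by Lemma 3(a).

Let $F_t^s=b(f^{s(-1)^t})$ for $s=\pm$. By the strong law,
$$L_n(F^\theta)\to\alpha:=\tfrac12(\min r_{f^+}+\min r_{f^-})\quad\text{wp1}.$$
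On the other hand, the conditional law of the observations does not depend on $\theta$. Consequently $X_t$ is independent of $Y^{t-1}$, with density $\bar f=(f^++f^-)/2$. For any scheme $G$,
$$E[\ell(X_t-G_t)I\{|X_t|\le K\}]\ge\inf_a\int_{-K}^K\ell(x-a)\bar f(x)\,dx.$$
As $K\to\infty$, the right side tends to $\min r_{\bar f}=\alpha+\frac12\Delta(f^+,f^-)>\alpha$. Lemma 2 completes the proof. ∎

**Example:** Let the noise density be proportional to $(\sin x/x)^8$, so that $\hat\nu$ vanishes outside $[-8,8]$. This noise meets all the assumptions of [11, Proposition 1]. For $p=2$ and $p=4$, conditions (A1) and (A2) guarantee Cesaro optimality. For $p=3$ and ergodic signals, finiteness of $E\exp\{|X_1|/\log(e^2+|X_1|)\}$ is sufficient, while finiteness of $E\exp\{|X_1|/\log^2(e^2+|X_1|)\}$ is not.

## 5 Martingale Difference Noise

Under the noise assumptions of [11], even integers other than $2$ lose their special status. Boundedness and very strong mixing do not restore it.

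**Theorem 5** *There is a bounded, stationary, 1-dependent martingale difference sequence $\mathbf X$ with the following property. If $\mathbf N$ is an independent copy of $\mathbf X$, then for every $p\in(1,\infty)$ other than $2$, no scheme is Cesaro optimal.*

**Proof:** As in [16, Example 1.3], the observations will determine a hidden state up to one bit that is never revealed. Here the bit says which of two trajectories belongs to the signal.

For $t\ge0$ let $U_t=(U_t(j))_{j\ge1}$, where all the entries are independent fair signs. Use the convention $U_t(0)=1$. Independently, let $\zeta_t$ be i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise. Fix a bijection $\kappa$ from $\{(i,j):i\ge0,\ j\ge1\}$ onto the positive integers, and set
$$X_t=U_{t-1}(1)\,\zeta_t+\sum_{i\ge0,\,j\ge1}6^{-\kappa(i,j)}\,U_{t-1}(i)\,U_t(j).$$
The series is at most $1/5$ in absolute value. The process is bounded, stationary and 1-dependent. Given all variables up to time $t-1$, the law $\mu_u$ of $X_t$ depends only on $u=U_{t-1}$, and has mean zero.

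Under this law, $Z=u(1)X_t$ lies in $[-6/5,-4/5]\cup[9/5,11/5]$. Hence
$$E\ell'(Z)=p\,E\big[Z\big(|Z|^{p-2}-(3/2)^{p-2}\big)\big]$$
has the sign of $p-2$. Therefore $b(\mu_u)$ has the sign of $(p-2)u(1)$.

Build $\mathbf N$ in the same way from independent variables, with $V_t$ in place of $U_t$. Then $Y_t$ is an integer plus $\sum_{i,j}6^{-\kappa(i,j)}M_t(i,j)$, where
$$M_t(i,j)=U_{t-1}(i)U_t(j)+V_{t-1}(i)V_t(j)\in\{-2,0,2\}.$$
Since $2\sum_{l>k}6^{-l}=\frac25\cdot6^{-k}$, the integer and then each entry of $M_t$ can be read from $Y_t$ in turn.

Row $0$ of $M_t$ is $U_t+V_t$. Row $i$ equals $U_{t-1}(i)(U_t+V_t)$ if $U_{t-1}(i)=V_{t-1}(i)$, and equals $U_{t-1}(i)(U_t-V_t)$ otherwise. Rows of the second kind exist wp1. They can be recognized because they vanish exactly where row $0$ does not. It follows that $Y_1$ determines $(U_1,V_1)$ up to order, and that $(U_{t-1},V_{t-1},Y_t)$ determines $(U_t,V_t)$. Both recovery rules are Borel, and we extend them arbitrarily to invalid inputs.

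Let $F^+$ and $F^-$ start from the two orderings of $(U_1,V_1)$ and update their guesses by the second rule. At time $t\ge2$ each predicts $b(\mu_u)$, where $u$ is its guess of $U_{t-1}$. With probability one, one of the two always guesses correctly. By the ergodic theorem, its average loss converges to $\alpha=E\min r_{\mu_{U_0}}$.

Interchanging signal and noise preserves both their joint law and the observations. Thus every scheme $G$ satisfies $E\ell(X_t-G_t)=E\ell(N_t-G_t)$, and so
$$E\ell(X_t-G_t)=\tfrac12E\big[r_{\mu_{U_{t-1}}}(G_t)+r_{\mu_{V_{t-1}}}(G_t)\big]\ge\alpha+\tfrac12E\Delta(\mu_{U_0},\mu_{V_0}).$$
The last expectation is positive, because the two centers have opposite signs with probability $1/2$. Apply Lemma 2 with $K=3$. ∎

## 6 Efficiency without Noise

Suppose now that $\mathbf N=0$. Skouras and Dawid [13] proved that $B$ is efficient for $p=2$ whenever the conditional variances of $\mathbf X$ are bounded. The next theorem identifies the exponents for which this statement holds. Its bounded case reflects the familiar mixability of bounded power losses (cf. [4]), and is included for comparison with Section 3.

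**Theorem 6** *(a) If $\mathbf X$ is uniformly bounded, then $B$ is efficient for every $p>1$. If $1<p\le2$, it suffices that each $X_t$ be square integrable and that $\sup_t\mathrm{Var}(X_t\mid X^{t-1})<\infty$ wp1.*

*(b) Let $p>2$, and let $\Phi:[0,\infty)\to[0,\infty)$ be any function. There are independent symmetric variables $X_t$ with $\sup_tE\Phi(|X_t|)<\infty$ for which no scheme is efficient.*

**Proof:** (a) Without noise, the variables $D_t(X_t)-e_t$ are martingale differences. By Lemma 1(c), their conditional variances are at most an almost surely finite multiple of $e_t$. In the bounded case the same follows from Lemma 1(b), after scaling and clipping. Now (1) shows that $\sum_{t\le n}D_t(X_t)$ is bounded below wp1.

(b) Let $\epsilon_j=1/(1+\Phi(2^j))$. Since $p>2$, we can choose integers $l_j\ge1/\epsilon_j$ so large that
$$d_j:=(\epsilon_jl_j)^{-1/2}\,2^{-j(p-1)}\quad\text{satisfies}\quad l_jd_j^p\le2^{-j}.$$
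Divide time into consecutive blocks of lengths $l_1,l_2,\ldots$. In block $j$, let $|X_t|=2^j$ with probability $\epsilon_j$, and $X_t=0$ otherwise. Let $X_t=s_t|X_t|$, where the $s_t$ are fair signs and all signs and moduli are independent. Then $E\Phi(|X_t|)\le\Phi(0)+1$.

For any scheme $H$ we have $\ell(X_t-H_t)-\ell(X_t)=a_t+s_tz_t$, where
$$a_t=\tfrac12\big[\ell(|X_t|-H_t)+\ell(|X_t|+H_t)\big]-\ell(X_t)\ge0,\qquad z_t=\tfrac12\big[\ell(|X_t|-H_t)-\ell(|X_t|+H_t)\big].$$

First take $H=F$, where $F_t=d_j$ in block $j$. The sum of $Ea_t$ over this block is at most
$$l_jd_j^p+Cl_j\epsilon_jd_j^2\,2^{j(p-2)}\le2^{-j}+C2^{-jp}.$$
So $\sum_ta_t<\infty$ wp1. If $X_t\ne0$, then $|z_t|$ lies between two constant multiples of $(\epsilon_jl_j)^{-1/2}$, and otherwise $z_t=0$. The variables $s_tz_t$ are thus independent, symmetric and uniformly bounded, with infinite total variance. Their partial sums are unbounded in both directions, whence
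$$\liminf_n\sum_{t\le n}[\ell(X_t-F_t)-\ell(X_t)]=-\infty\quad\text{wp1}.\tag{6}$$

Now suppose that $H$ is efficient. Comparison with the zero scheme shows that $M_n=\sum_{t\le n}s_tz_t$ is bounded above wp1. Work in the filtration generated by all the moduli and by $s_1,\ldots,s_t$, in which $z_t$ is predictable. With conditional probability at least $1/2$ we have $M_t=M_{t-1}+|z_t|$. The conditional Borel–Cantelli lemma therefore gives $\sup_t(M_{t-1}+|z_t|)<\infty$ wp1.

For a positive integer $K$, stop $M$ just before the first $t$ with $M_{t-1}+|z_t|>K$. The result is a martingale bounded above by $K$, so it converges. As $K$ is arbitrary, $M_n$ converges wp1. Hence $\sum_{t\le n}[\ell(X_t-H_t)-\ell(X_t)]$ is bounded below. Together with (6), this contradicts the efficiency of $H$. ∎

## 7 Additional Derivations

### 7.1 Proof of Lemma 4

Let $\varphi$ be the $N(0,\sigma^2)$ density. If $\tau$ is a signed measure on $[-1,1]$ with moments $\tau_j$, then
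$$\int\frac{(\tau*\varphi)^2}{\varphi}=\iint e^{xx'/\sigma^2}d\tau(x)\,d\tau(x')=\sum_{j\ge0}\frac{\tau_j^2}{\sigma^{2j}j!}.\tag{7}$$

*Even $p$.* Take $\mu_n^-=\delta_0$ and $\mu_n^+=(1-\epsilon)\delta_0+\epsilon\delta_1$, where
$$\epsilon^2=\frac{\log\log n}{2n(e^{1/\sigma^2}-1)}.$$
By (7), the chi-squared divergence of $\mu_n^+*\nu$ from $\nu$ is $(\log\log n)/(2n)$. The Kullback–Leibler divergence of $P^+$ from $P^-$ is therefore at most $\frac12\log\log n$. Part (c) follows from the Bretagnolle–Huber inequality $P^+(\Omega)+P^-(\Omega^c)\ge\frac12e^{-\mathrm{KL}}$ [14, Lemma 2.6].

Put $q=p/(p-1)$ and $u=(\epsilon/(1-\epsilon))^{1/(p-1)}$. Differentiation shows that $b(\mu_n^+)=u/(1+u)$, and that the minimum of $r_{\mu_n^+}$ is
$$\Gamma(\epsilon)=\epsilon(1+u)^{1-p}=\epsilon-(p-1+o(1))\epsilon^q.$$
Consequently
$$\Delta(\mu_n^+,\mu_n^-)=2\Gamma(\epsilon/2)-\Gamma(\epsilon)\sim(p-1)(1-2^{1-q})\epsilon^q.$$
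The two quantities in (b) are $\epsilon-\Gamma(\epsilon)$ and $b(\mu_n^+)^p$, and both are $O(\epsilon^q)$. Since $\epsilon^q$ is a constant multiple of $\rho_n$, parts (a) and (b) follow.

*Remaining exponents.* Take $f^\pm$ from Lemma 3 with $J=(1,2)$ and $w=0$, and let $Z^\pm\sim f^\pm$. Put $m=\lceil3\log n/\log\log n\rceil$, so that $m^{-p}$ is of order $\rho_n$. Let $\mu_n^\pm$ be the law of $\sin(Z^\pm/m)$.

For $j\le m$, the function $\sin^j(z/m)$ is a linear combination of exponentials $e^{isz}$ with $|s|\le1$. By Lemma 3(b), the moments of $\mu_n^+$ and $\mu_n^-$ agree up to order $m$. The Cauchy–Schwarz inequality and (7) give
$$\|\mu_n^+*\varphi-\mu_n^-*\varphi\|_1^2\le\sum_{j>m}\frac{4}{\sigma^{2j}j!}=n^{-3+o(1)}.$$
The total variation distance between $P^+$ and $P^-$ is thus at most $n^{-1/2+o(1)}$, which proves (c).

By (3) and the matching of moments, $|r_{\mu_n^+}-r_{\mu_n^-}|\le Cm^{-p}$ on $[-1,1]$. This interval contains both centers, so (b) follows.

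Finally, $m\sin(z/m)\to z$ and $|m\sin(z/m)|\le|z|$. By dominated convergence,
$$m^p\,r_{\mu_n^\pm}(a/m)=E|m\sin(Z^\pm/m)-a|^p\to r_{f^\pm}(a)\qquad\text{for every }a.$$
These functions are convex, so their minima converge, as does the minimum of their average. Hence $m^p\Delta(\mu_n^+,\mu_n^-)\to\Delta(f^+,f^-)>0$, which proves (a). ∎

### 7.2 Proof of the Positive Parts of Theorems 3 and 4

Theorem 4(a) requires Beurling's gap theorem [9, Chapter VII.A].

**Theorem A** *Let $\tau$ be a finite signed measure on $\mathbb R$ such that*
$$\int_1^\infty x^{-2}\log|\tau|([x,\infty))\,dx=-\infty.$$
*If the Fourier transform of $\tau$ vanishes on an interval, then $\tau=0$.*

For the implication (iii)⇒(i), let $W(x)=1+|x|^p$. For Theorem 4(a), let $W(x)=|x|^p+e^{w(|x|)/2}$. In the latter case (A2) follows from (A1) and the ergodic theorem.

*Step 1: Approximation of loss differences.* Let $C_W$ be the Banach space of continuous $f$ such that $f/W$ vanishes at infinity, with norm $\sup|f|/W$. It contains $D_{a,b}=\ell(\cdot-a)-\ell(\cdot-b)$, and the map $(a,b)\mapsto D_{a,b}$ is continuous. We claim that $D_{a,b}$ lies in the closure of $\{Th:h\text{ bounded and continuous}\}$.

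The dual of $C_W$ consists of the signed measures $\tau$ with $\int W\,d|\tau|<\infty$. Suppose that $\tau$ annihilates every $Th$. Then $\hat\tau\hat\nu=0$, and in particular $\hat\tau$ vanishes near the origin. There are three cases.

- If $\hat\nu$ vanishes on no interval, then $\hat\tau=0$ on a dense set, so $\tau=0$.
- If $p$ is even, differentiating $\hat\tau$ at the origin shows that $\tau$ annihilates all polynomials of degree at most $p$. These include $D_{a,b}$.
- Under the hypotheses of Theorem 4(a), $|\tau|([x,\infty))\le Ce^{-w(x)/2}$, so $\tau=0$ by Theorem A.

In each case $\tau$ annihilates $D_{a,b}$. The Hahn–Banach theorem proves the claim.

*Step 2: Control of large values.* Call a nonnegative sequence $Z_t$ *uniformly integrable on average* if
$$\lim_{u\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t\le n}(Z_t-u)^+=0\quad\text{wp1}.$$
This property implies that the time averages are bounded. It passes to sums, constant multiples and smaller sequences.

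The property holds for $|X_t|^p$ by (A2) and for $|N_t|^p$ by the strong law, and hence for $|Y_t|^p$. Lemma A applied to $(|Y_t|^p-u)^+$, with Jensen's inequality, transfers it to $E[|Y_t|^p\mid\mathcal Y_{t-1}]$. Next,
$$|B_t|^p\le2^pE[|X_t|^p\mid\mathcal Y_{t-1}]\le4^p\big(E[|Y_t|^p\mid\mathcal Y_{t-1}]+E|N_1|^p\big).$$
The first inequality follows from Minkowski's inequality and the minimality of $B_t$, and the second from the independence of $N_t$ and $\mathcal Y_{t-1}$. So the property also holds for $E[|X_t|^p\mid\mathcal Y_{t-1}]$, for $|B_t|^p$, and for $\ell(X_t-B_t)$.

For the first choice of $W$, it follows that
$$\Lambda:=\limsup_n\frac1n\sum_{t\le n}\big(W(X_t)+E[W(X_t)\mid\mathcal Y_{t-1}]\big)<\infty\quad\text{wp1}.\tag{8}$$
For the second choice, extend $(\mathbf X,\mathbf N)$ to a two-sided stationary process and put $Z_t=e^{w(|X_t|)/2}$, which is square integrable. Then
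$$E[Z_t\mid\mathcal Y_{t-1}]\le\sup_{j\ge0}E[Z_t\mid Y_{t-j},\ldots,Y_{t-1}].$$
The right side is stationary, and is integrable by Doob's inequality. The ergodic theorem now gives (8) in this case too.

*Step 3: Comparison with a competitor.* Fix a scheme $F$ and a positive integer $K$. If $|B_t|\le K$, let $F'_t$ be $F_t$ clipped to $[-K,K]$. Otherwise let $F'_t=B_t$. The functions $D_t$ associated with $F'$ all lie in the compact set $\{D_{a,b}:|a|,|b|\le K\}\subset C_W$.

Given $\epsilon>0$, Step 1 lets us choose $h_t$ measurably from a fixed finite list of bounded functions so that $|D_t-Th_t|\le\epsilon W$. The martingale differences in (2) are then uniformly bounded, so their time averages tend to zero. Since $e_t\ge0$, we obtain $\liminf_n[L_n(F')-L_n(B)]\ge-\epsilon\Lambda$ wp1. Letting $\epsilon\to0$ along a sequence gives
$$\liminf_n\,[L_n(F')-L_n(B)]\ge0\quad\text{wp1}.\tag{9}$$

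It remains to compare $F'$ with $F$. By construction,
$$\ell(X_t-F'_t)\le\ell(X_t-F_t)+2^p|X_t|^pI\{|X_t|>K\}+\ell(X_t-B_t)I\{|B_t|>K\}.$$
For any $u>0$, the sum of the last two terms is at most
$$2^{p+1}\big(|X_t|^p-K^p/2\big)^++\big(\ell(X_t-B_t)-u\big)^++uK^{-p}|B_t|^p.$$
By Step 2, the upper limit of the time averages of this expression tends to zero wp1 when $K\to\infty$ and then $u\to\infty$. With (9), this gives $\liminf_n[L_n(F)-L_n(B)]\ge0$ wp1. Thus $B$ is Cesaro optimal. ∎

## References

[1] P.H. Algoet, "The strong law of large numbers for sequential decisions under uncertainty," *IEEE Trans. Info. Theory*, vol. 40, pp. 609-633, 1994.

[2] T.T. Cai and M.G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, pp. 1012-1041, 2011.

[3] O. Collier, L. Comminges, and A.B. Tsybakov, "On estimation of nonsmooth functionals of sparse normal means," arXiv:1805.10791.

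[4] A.P. Dawid and V.G. Vovk, "Jeffreys's law for general games of prediction: in search of a theory," arXiv:0912.4365.

[5] R.A. DeVore and G.G. Lorentz, *Constructive Approximation*. Springer, Berlin, 1993.

[6] L. Devroye, "Consistent deconvolution in density estimation," *Canad. J. Statist.*, vol. 17, pp. 235-239, 1989.

[7] P. Hall and C.C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, New York, 1980.

[8] A.E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, pp. 29-32, 1934.

[9] P. Koosis, *The Logarithmic Integral I*. Cambridge Univ. Press, Cambridge, 1988.

[10] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, pp. 221-253, 1999.

[11] A.B. Nobel, "On optimal sequential prediction for general processes," *IEEE Trans. Info. Theory*, vol. 49, pp. 83-98, 2003.

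[12] W. Rudin, "$L^p$-isometries and equimeasurability," *Indiana Univ. Math. J.*, vol. 25, pp. 215-228, 1976.

[13] K. Skouras and A.P. Dawid, "On efficient point prediction systems," *J. Roy. Statist. Soc. B*, vol. 60, pp. 765-780, 1998.

[14] A.B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[15] R. van Handel, "Discrete time nonlinear filters with informative observations are stable," *Electron. Commun. Probab.*, vol. 13, pp. 562-575, 2008.

[16] R. van Handel, "Ergodicity, decisions, and partial information," in *Séminaire de Probabilités XLVI*, Springer, 2014. arXiv:1208.3213.

[17] T. Weissman and N. Merhav, "Universal prediction of individual binary sequences in the presence of noise," *IEEE Trans. Info. Theory*, vol. 47, pp. 2151-2173, 2001.

[18] T. Weissman and N. Merhav, "Universal prediction of random binary sequences in a noisy environment," *Ann. Appl. Probab.*, vol. 14, pp. 54-89, 2004.
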